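# The Query Complexity of Optimal Transport given the Kernel Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The curse of dimensionality in Optimal Transport (OT) is usually attributed to the difficulty of learning the marginals. We determine how much of it remains when that difficulty is removed. An algorithm may evaluate the Gaussian kernel mean embedding of either marginal, at any point and bandwidth, to small relative error. It may also draw exact samples from the corresponding denoising posterior. This is the access that an ideal diffusion model provides.

For marginals on the unit ball of $\mathbb R^d$, we prove that approximating the Wasserstein distance within a factor $K$, up to a fixed additive error, has complexity $\exp(\Theta(d/K^2))$. Polynomial complexity thus yields a factor of order $\sqrt{d/\log d}$ and no better. When the source is the standard Gaussian, a plan within a factor $2$ of optimal can be sampled at a dimension-free rate, for every target. A factor $1+c$ still requires exponentially many queries. The lower bounds are unconditional and extend to plans and maps.

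## 1 Introduction

OT is a standard tool for comparing and aligning distributions in machine learning. Given two marginals, it asks for the coupling of least expected cost. In high dimension there are two possible obstacles:

- the marginals have to be learned from data;
- the best coupling has to be found once they are known.

The minimax lower bounds for statistical OT [11, 17, 20] exploit the first obstacle, by constructing marginals that samples cannot tell apart. Nath and Jawanpuria [19] proposed to avoid it by working with the kernel mean embeddings of the marginals, which can be estimated at a dimension-free rate. Their goal was to recover a nearly optimal plan at such a rate too.

Diffusion models raise the same question. The Gaussian kernel mean embedding of a distribution is, up to a constant, its density after adding noise. The gradient of its logarithm is the score. Accurate scores suffice to sample essentially any distribution in polynomial time [7]. Do they also suffice to transport it optimally?

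We answer this in an oracle model that grants much more than an empirical embedding does. Embeddings are available at all bandwidths and to relative accuracy, even where they are exponentially small. Computation between queries is free. There are three results.

1. For arbitrary marginals, a factor $K$ has complexity $\exp(\Theta(d/K^2))$ (Theorem 1). Dimension-free complexity is possible exactly when $K\gtrsim\sqrt d$.
2. For a Gaussian source and any target, $m$ queries sample a plan within a factor $2$ of optimal, with relative error $O(m^{-1/2})$ in every dimension (Theorem 2).
3. For a Gaussian source, a factor $1+c$ requires more than $2^{d/25}$ queries (Theorem 3).

The key conclusion is that OT has a curse of dimensionality of its own, which persists when generating from the marginals is easy.

## 2 Background on OT, Embeddings and Denoising

### Optimal Transport

The cost of a coupling $\pi$ of $\mu$ and $\nu$ is $(\mathbb E_\pi|X-Y|^2)^{1/2}$. Its minimum is $W_2(\mu,\nu)$. We write $\gamma=N(0,I_d)$. When $\mu=\gamma$, the optimal plan is the law of $(G,T(G))$, where $G\sim\gamma$ and $T$ is the Brenier map.

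### Kernel mean embeddings

For $z\in\mathbb R^d$ and $\sigma\in(0,\infty]$, put $k_{z,\sigma}(y)=\exp(-|y-z|^2/2\sigma^2)$, with $k_{z,\infty}=1$. Define the embedding and the posterior by
$$m_\nu(z,\sigma)=\int k_{z,\sigma}\,d\nu,\qquad \nu^{z,\sigma}=\frac{k_{z,\sigma}\,\nu}{m_\nu(z,\sigma)}.$$
For finite $\sigma$, the density of $\nu*N(0,\sigma^2I)$ is $\nu_\sigma(z)=(2\pi\sigma^2)^{-d/2}m_\nu(z,\sigma)$. The posterior is the law of $Y\sim\nu$ given $Y+\sigma G=z$. Its mean is $z+\sigma^2\nabla\log\nu_\sigma(z)$, the denoiser that a diffusion model learns.

Below, $c$ and $C$ are positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$.

## 3 Model and Main Results

### 3.1 The embedding oracle

**Definition.** A *call* specifies a marginal $\nu$ and a pair $(z,\sigma)$. At precision $\tau$ it returns
$$\log m_\nu(z,\sigma)+\tau\xi,\quad \xi\sim N(0,1),\qquad\text{and an exact draw from }\nu^{z,\sigma}.$$
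All the oracle's randomness is independent. An algorithm has *budget* $q\ge1$ if it makes at most $q$ calls at precision $1/q$. It may be adaptive and randomized.

Taking $\sigma=\infty$ gives ordinary samples, but the oracle is much stronger than sampling. For example, averaging $(1-\nu_\sigma/\mu_\sigma)_+$ over draws from $\mu_\sigma$ estimates the total variation distance between $\mu_\sigma$ and $\nu_\sigma$. The budget needed is independent of both $d$ and $\sigma$.

### 3.2 Arbitrary marginals

**Theorem 1.** *Fix $\varepsilon\in(0,1/2]$. For $K\ge1$, let $q(d,K)$ be the least budget of an algorithm that, for all $\mu,\nu$ on the unit ball of $\mathbb R^d$, returns with probability at least $2/3$ a number $\hat W$ satisfying*
$$W_2(\mu,\nu)-\varepsilon\le\hat W\le K\,W_2(\mu,\nu).$$
*Then*
$$c\exp\!\big(c\,d/K^2\big)\ \le\ q(d,K)\ \le\ \exp\!\big(C_\varepsilon(1+d/K^2)\big).$$

The proof is in Appendix B and uses a lemma from Appendix A.

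For the lower bound, the marginals are essentially two exponentially large random point clouds. They are either independent or matched in pairs at distance $1/(10K)$. A wide kernel cannot isolate the partner of a known point from the rest of the cloud. A narrow kernel gives the known point far more weight than its partner. The two cases have $W_1\ge1$ and $W_\infty\le1/(10K)$ respectively, so the lower bound holds for every $W_p$.

For the upper bound, noising and denoising explore an implicit bipartite graph of degree $\exp(O(1+d/K^2))$. This graph has an almost perfect matching if the marginals are close, and has none if they are far apart.

### 3.3 Gaussian source

In generative modelling the source is usually $\gamma$. The loss in the approximation factor then becomes a constant.

**Theorem 2.** *Let $\nu$ have finite second moment. There is a coupling $(G,Y)$ of $\gamma$ and $\nu$ with*
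$$(\mathbb E|G-Y|^2)^{1/2}\le2\,W_2(\gamma,\nu),$$
*and an algorithm that, with $m+1$ calls, returns a pair $(\hat G,Y)$ satisfying*
$$\mathbb E|\hat G-G|^2\le\frac{3(d+\mathbb E|Y|^2)}{m}.$$

The algorithm draws $Y\sim\nu$ and an independent standard Brownian bridge $(b_t)$, and sets $X_t=tY+b_t$. For independent uniform $U_1,\dots,U_m\in(0,1)$ it puts $t_i=1-U_i^2$. It draws $Y_i'$ from the posterior with $z=X_{t_i}/t_i$ and $\sigma^2=(1-t_i)/t_i$. It returns $Y$ together with
$$\hat G=Y-\frac2m\sum_{i=1}^m\frac{Y_i'-X_{t_i}}{U_i}.\tag{1}$$
The analysis is in Appendix C. The next theorem shows that the factor $2$ cannot be brought arbitrarily close to $1$.

**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for all large $d$. No algorithm of budget at most $2^{d/25}$ estimates $W_2(\gamma,\nu)$ to within $c\sqrt d$, with probability $2/3$, for every $\nu$ supported in the ball of radius $C\sqrt d$.*

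These targets have $W_2(\gamma,\nu)\le(C+1)\sqrt d$, so some absolute factor above $1$ is also excluded. The proof, in Appendix D, uses two blocks of coordinates at different scales. The optimal cost depends on how many distinct values the small block takes. Any bandwidth fine enough to count these values already isolates single points through the large block.

### 3.4 Plans and maps

Say that an algorithm *samples a $K$-optimal plan with error $\theta$* if the law of its output is within $W_2$-distance $\theta$ of a coupling of cost at most $KW_2(\mu,\nu)$.

**Corollary 4.** *(i) On the unit ball, sampling a $K$-optimal plan with error $0.01$ requires budget $c\exp(cd/K^2)$.*

*(ii) There is $c'>0$ such that, in the setting of Theorem 3, sampling a $(1+c')$-optimal plan with error $c'\sqrt d$ requires budget $2^{d/30}$. So does computing $\hat T(G)$ with $\mathbb E|\hat T(G)-T(G)|^2\le c'^2d$.*

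*Proof.* Run the sampler $r$ times independently and take the root mean square of the distances within the output pairs. Couple the outputs to exact draws from the nearby plan. By the triangle and Markov inequalities, the two root mean squares differ by at most $5\theta$ with probability $0.92$.

The exact distances have fourth moment $O(1)$ in (i) and $O(d^2)$ in (ii). A constant $r$ therefore estimates the plan's cost to any fixed accuracy, in units of $1$ and $\sqrt d$ respectively. In (i) this separates the two cases of Appendix B.1. In (ii) it gives the estimate excluded by Theorem 3. The statement on maps follows by considering $(G,\hat T(G))$. ∎

### 3.5 Some Variants

**Scores.** Suppose that the oracle also returns the posterior mean, with noise $N(0,q^{-2}I)$. For support of radius $R$, averaging $n$ posterior draws simulates this answer within total variation $qR/\sqrt n$. A budget $q$ with scores is thus simulated by a budget $CR^2q^5$ without them. Both lower bounds persist, with smaller constants in the exponents.

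**Smooth marginals.** A call to $\nu*N(0,s^2I)$ at bandwidth $\sigma$ can be answered by one call to $\nu$ at bandwidth $\sqrt{\sigma^2+s^2}$. Convolution moves a measure by at most $s\sqrt d$ in $W_2$, and it does not increase the distance between two measures. The hard instances may therefore be smoothed, with $s\sqrt d$ a small constant fraction of their radius.

## 4 Related Work

Sample-based lower bounds for OT costs and maps appear in [11, 12, 17, 20]. Balakrishnan [2] compares the statistical difficulty of learning some valid transport map with that of learning the optimal one. These results do not allow queries to the population marginals. Parametric rates are known for entropic and MMD regularized objectives [9, 18, 19], and nearly parametric rates under strong smoothness [22]. Our bounds concern the unregularized problem without such smoothness.

Khrulkov et al. [13] conjectured that the deterministic diffusion sampler is the optimal map. Lavenant and Santambrogio [15] showed that it is not. Corollary 4 rules out near-optimality for every procedure of subexponential budget.

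Denoising oracles have been studied for inverse problems [4, 10]. The two-scale design in Theorem 3 is related to the cryptographic construction of [10]. Our oracle is also a Gaussian analogue of conditional sampling in distribution testing [5]. We know of no earlier lower bound for OT under this kind of access.

Several tools are borrowed. Appendix A uses Horvitz–Thompson subsampling and a transcript comparison in the style of [21]. Randomized smoothing for earth mover's distance goes back at least to [6], and reductions to sublinear matching appear in [3]. We use the matching algorithm of [23].

The coupling in Theorem 2 is Föllmer's [8], which Lehec [16] used to prove Talagrand's inequality. Its factor $2$ follows by combining his representation with a known gradient-flow inequality [1]. We have not seen this consequence stated.

## 5 Conclusions

Access to the Gaussian kernel mean embeddings does not make OT dimension-free. It yields the trade-off $\exp(\Theta(d/K^2))$ in general, and a constant factor but no approximation scheme for a Gaussian source.

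The constant in Theorem 3 is very small, and the best factor between $1+c$ and $2$ remains open. The lower bounds use isotropic kernels and finite precision in the embedding values. They do not cover arbitrary anisotropic kernels or exact real-valued answers.

## Appendix A. An indistinguishability lemma

Let $E$ be a standard Borel space of *atoms*, each with a position $y(e)\in\mathbb R^d$. A *group* is an exchangeable random tuple $(e_1,\dots,e_M)$ of almost surely distinct atoms, with diffuse marginal law $P$. For $J>0$ consider two point processes:

- $\Pi_0$ is Poisson with intensity $JM\cdot P$;
- $\Pi_1$ is the union of a Poisson$(J)$ number of independent groups.

Each of the one or two unknown marginals has the form $\lambda/|\lambda|$, where $|\lambda|$ denotes total mass and
$$\lambda=\beta+\sum_{e\in\Pi}c(e)\,\delta_{y(e)}.$$
The nonzero background measure $\beta$ and the weight function $c(\cdot)>0$ are known, and may depend on the marginal. We assume that $\mathbb E\big||\lambda|-1\big|\le J^{-1/2}$ under both processes.

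Fix an algorithm of budget $q$ and put $Q=10^6q^4$. We answer its calls with a simulator that maintains a set of *exposed* atoms. At call $s$, with kernel $k$, let
$$w_s(e)=c(e)k(y(e)),\qquad B_s=\int k\,d\beta+\sum_{e\text{ exposed earlier}}w_s(e),\qquad p_s(e)=\min\{1,Qw_s(e)/B_s\}.$$
Each remaining atom is exposed independently with probability $p_s(e)$. Let $A_s$ be the set of newly exposed atoms, and put
$$\hat\lambda=k\beta+\sum_{e\text{ exposed earlier}}w_s(e)\delta_{y(e)}+\sum_{e\in A_s}\frac{w_s(e)}{p_s(e)}\delta_{y(e)}.$$
The simulator returns $\log|\hat\lambda|+\xi/q$ and a draw from $\hat\lambda/|\hat\lambda|$.

Under $\Pi_0$, given the past, $A_s$ is Poisson with intensity at most $JMp_sP$. We write $\mathbb E_0$ for expectation in this simulation.

**Lemma 5.** *With the true oracle, the laws of the algorithm's output under $\Pi_0$ and $\Pi_1$ differ in total variation by at most $0.01+8q^2J^{-1/2}+\mathcal E$, where*
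$$\mathcal E=(M-1)\,\mathbb E_0\sum_{e\in A_1\cup\dots\cup A_q}\ \sum_{s=1}^q\mathbb E[p_s(e_2)\mid e_1=e].$$
*The inner expectation is over a fresh group, with the function $p_s$ held fixed.*

*Proof.* **Step 1: the simulator is accurate.** Condition on the point process and on the past. Let $Z=\int k\,d\lambda$, so that $Z\ge B_s$. Then $\mathbb E\hat\lambda=k\lambda$ and
$$\operatorname{Var}|\hat\lambda|\le\sum_{e:\,p_s(e)<1}\frac{w_s(e)^2}{p_s(e)}\le\frac{B_sZ}{Q}\le\frac{Z^2}Q.$$
Thus $R=|\hat\lambda|/Z$ satisfies $\mathbb E|R-1|\le Q^{-1/2}$.

For $t\ge1$ we have $\min\{1,t|\log R|\}\le2t|R-1|$. Replacing $\log|\hat\lambda|$ by the true value $\log(Z/|\lambda|)$ therefore changes the law of the answer by at most $q(2Q^{-1/2}+|\log|\lambda||)$. After this replacement the two parts of the answer are independent. The draw has law $\mathbb E[\hat\lambda/|\hat\lambda|]$, which is within $\mathbb E|R-1|$ of the true posterior $\mathbb E\hat\lambda/Z$.

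Couple the answers call by call and average over the point process. For each of $\Pi_0$ and $\Pi_1$, the total error is at most
$$3q^2Q^{-1/2}+\sum_{\text{marginals}}\mathbb E\min\{1,q^2|\log|\lambda||\}\le0.003+4q^2J^{-1/2}.$$

**Step 2: the two simulations are close.** Fix all randomness other than the point process and the exposure decisions. The output is then a function of the record $A=(A_1,\dots,A_q)$, and $p_s$ is determined by $A_1,\dots,A_{s-1}$. Put $r_s=\prod_{j\le s}(1-p_j)$ and $r=r_q$.

Give each atom independent uniform marks $U_1,\dots,U_q$, and expose it at the first $s$ with $U_s\le p_s(e)$. The adaptive procedure produces $A$ exactly when the non-adaptive procedure using the functions determined by $A$ does. By the multivariate Mecke equation [14], the density of $A$ is obtained by inserting its atoms, or their groups, and requiring that nothing else is exposed.

Use the reference measure $\sum_nP^{\otimes n}/n!$ for each $A_s$, and let
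$$H(A)=\prod_s\prod_{e\in A_s}JM\,p_s(e)\,r_{s-1}(e).$$
Under $\Pi_0$ the density is
$$f_0(A)=H(A)\exp\Big(-JM\int(1-r)\,dP\Big).$$
Under $\Pi_1$, restricted to the event that no group has two exposed members, it is
$$f_1(A)=H(A)\exp\Big(-J\,\mathbb E\Big[1-\prod_jr(e_j)\Big]\Big)\prod_{e\text{ exposed}}\mathbb E\Big[\prod_{j\ge2}r(e_j)\,\Big|\,e_1=e\Big].$$
Now use $1-\prod_i a_i\le\sum_i(1-a_i)$ for $a_i\in[0,1]$. It shows that the exponential in $f_1$ is at least that in $f_0$, and then that
$$1-\frac{f_1(A)}{f_0(A)}\le(M-1)\sum_{e\text{ exposed}}\sum_s\mathbb E[p_s(e_2)\mid e_1=e].$$
The total variation distance between the records is at most $\mathbb E_0(1-f_1/f_0)_+$. Averaging over the fixed randomness bounds it by $\mathcal E$. ∎

## Appendix B. Proof of Theorem 1

### B.1 Lower bound

By decreasing $c$, we may assume that $d$ is large. Let $u$ be the uniform law on the unit sphere $S$, and put
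$$\delta=\frac1{10K},\qquad N=e^{d/20},\qquad\eta=0.01,\qquad\zeta=e^{-\delta^2d/4000}.$$
We use two standard facts about a cap $\{v\cdot y\ge t\}$, where $|v|=1$ and $0<t<1$. Its measure is at most $e^{-dt^2/2}$. For fixed $t$, it equals $(1-t^2)^{d/2+o(d)}$.

**The instances.** An atom is a point of $S$ with a colour in $\{1,2\}$. A group is a uniformly random pair of points at distance $\delta$, given opposite colours in random order. Take $M=2$ and $J=N$. Let $\alpha_i$ put mass $1/N$ on each point of colour $i$. The marginals $\mu,\nu$ are the normalizations of
$$\eta u+(1-2\eta)\alpha_1+\eta\alpha_2,\qquad\eta u+\eta\alpha_1+(1-2\eta)\alpha_2.$$
Each total mass has mean $1$ and variance at most $1/N$.

Under $\Pi_1$, moving mass within the pairs gives $W_\infty(\mu,\nu)\le\delta$.

Under $\Pi_0$, a point of colour 1 has inner product at least $0.35$ with some point of colour 2 with probability at most $Ne^{-0.35^2d/2}=o(1)$. With probability $1-o(1)$, every coupling therefore moves mass $1-4\eta-o(1)$ by at least $\sqrt{1.3}$. Hence $W_2\ge W_1\ge1$.

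An algorithm as in the theorem must return $\hat W\le0.1$ in the first case and $\hat W\ge1/2$ in the second. Its two output laws are thus at total variation distance at least $1/3-o(1)$.

**Claim.** *Let $x\in S$, let $Y$ be uniform on $\{y\in S:|y-x|=\delta\}$, and let $k=k_{z,\sigma}$. With probability at least $1-\zeta$,*
$$k(Y)\le\zeta\Big(k(x)+N\int k\,du\Big).$$

*Proof.* On $S$ the kernel is proportional to $e^{\theta v\cdot y}$, with $|v|=1$ and $\theta\ge0$. Put $\ell=k/\int k\,du$.

If $\theta\le d/40$, Jensen's inequality gives $\ell\le e^\theta\le\sqrt N$. If $v\cdot x\le0.1$, then $v\cdot Y\le0.2$, and so
$$\ell(Y)\le1/u\{v\cdot y\ge0.2\}=0.96^{-d/2+o(d)}\le\sqrt N.$$
In both cases the claim follows from $N^{-1/2}\le\zeta$.

Otherwise $\theta>d/40$ and $v\cdot x>0.1$. Write $Y=(1-\delta^2/2)x+\delta'\omega$, where $0\le\delta'\le\delta$ and $\omega$ is uniform on the unit sphere of $x^\perp$. Except with probability $e^{-(d-1)\delta^2/3200}\le\zeta$, we have $v\cdot\omega\le\delta/40$. Then $v\cdot(Y-x)\le-\delta^2/40$, and $k(Y)/k(x)\le e^{-\delta^2d/1600}\le\zeta$. ∎

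**Bounding $\mathcal E$.** For either marginal, $\eta/N\le c(e)\le1/N$ and $B_s\ge\eta\int k\,du$. The claim gives
$$\mathbb E[p_s(e_2)\mid e_1=e]\le\zeta+\frac{\zeta Q}\eta\Big(1+\frac{w_s(e)}{B_s}\Big).$$
If $e$ was exposed before call $s$, then $w_s(e)\le B_s$ by definition. If it was exposed after call $s$, then $p_s(e)<1$, so again $w_s(e)\le B_s$. For the atoms exposed at call $s$, the bound on the Poisson intensity gives
$$\mathbb E_0\sum_{e\in A_s}\frac{w_s(e)}{B_s}\le\frac2\eta,\qquad\mathbb E_0|A_s|\le\frac{2Q}\eta.$$
Summing, $\mathcal E\le C\zeta q^2Q^2$. Lemma 5 now yields $1/3-o(1)\le0.01+C\zeta q^{10}$. Hence $q\ge c\zeta^{-1/10}$, which is the lower bound. ∎

### B.2 Upper bound

Put $\alpha=1/\lceil6400/\varepsilon^2\rceil$ and $\delta=2/K$.

Suppose first that $\delta>\alpha\varepsilon$, so that $K\le C_\varepsilon$. Partition the ball into $(C/\varepsilon)^d$ sets of diameter at most $\varepsilon/8$. Estimating their masses shows that $e^{C_\varepsilon d}$ samples bring both empirical measures within $\varepsilon/4$ of the marginals in $W_2$, with probability $0.9$. Return $(W_2(\hat\mu,\hat\nu)-\varepsilon/2)_+$.

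Now let $\delta\le\alpha\varepsilon$. It suffices to distinguish $W_2\le\delta$ from $W_2\ge\varepsilon$, returning $0$ and $2$ respectively. In between, either answer is valid. We use the following result.

> **Yoshida–Yamamoto–Ito [23].** Given adjacency-list access to a graph with $V$ vertices and maximum degree $D\ge2$, the size of a maximum matching can be estimated to within $\theta V$, with probability $0.99$, using $D^{O(1/\theta^2)}(1/\theta)^{O(1/\theta)}$ queries.

**The graph.** Set
$$\sigma=\frac{\alpha\varepsilon}{\sqrt d},\quad h=\frac{\delta^2}{2\sigma^2},\quad F=e^{(h+1)/\alpha},\quad L=\alpha^{-2},\quad\Delta=LF,\quad D=\lceil\Delta/\alpha\rceil.$$
Then $\log D\le C_\varepsilon(1+d/K^2)$. Let $g(x,\cdot)$ be the density of $N(x,\sigma^2I)$.

Draw left vertices $x_1,\dots,x_n$ from $\mu$. Draw right vertices $z_j=y_j+\sigma G_j$, $j\le n$, with $y_j\sim\nu$ and $G_j\sim\gamma$. Join $x_i$ and $z_j$ independently with probability
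$$\min\Big\{1,\frac{\Delta\,g(x_i,z_j)}{n\,\nu_\sigma(z_j)}\Big\}.$$
Call this graph $\mathcal G_n$. Obtain $\mathcal H_n$ by deleting edges longer than $\varepsilon/4$ and edges that meet a vertex of $\mathcal G_n$-degree above $D$. Let $n\rho_n$ be the size of a maximum matching of $\mathcal H_n$.

We let $n\to\infty$ with everything else fixed. The limits below are uniform in $\mu,\nu$, because the supports are bounded and $g(x,z)/\nu_\sigma(z)\le e^{(2|z|+1)/\sigma^2}$. The budget will not depend on $n$.

**Distant marginals.** Extending a matching to a bijection gives
$$W_2\Big(\frac1n\sum\delta_{x_i},\frac1n\sum\delta_{y_j}\Big)\le\frac\varepsilon4+\sigma\Big(\frac1n\sum|G_j|^2\Big)^{1/2}+2\sqrt{1-\rho_n}.$$
The left side tends to $W_2(\mu,\nu)$, and the middle term on the right tends to $\alpha\varepsilon$. So if $W_2\ge\varepsilon$, then $\rho_n<1-\varepsilon^2/16$ with probability tending to $1$.

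**Close marginals.** Suppose that $W_2\le\delta$. Let $(X,Y)$ be an optimal coupling, and let $\pi$ be the law of $(X,Y+\sigma G)$. Let $f$ be the density of $\pi$ with respect to $\mu(dx)g(x,z)dz$. Convexity of relative entropy gives $\mathbb E_\pi\log f\le h$, and hence $\mathbb E_\pi(\log f)_+\le h+1$. By Markov's inequality,
$$\pi(f>F)\le\alpha,\qquad\pi(|x-z|>\varepsilon/4)\le32\alpha^2\le\alpha.$$
Let $f'$ equal $f$ outside these two events and $0$ on them.

Since $Lf'\le\Delta$, the graph $\mathcal G_n$ contains a random subgraph with edge probabilities $\min\{1,Lf'g/(n\nu_\sigma)\}$. All its edges have length at most $\varepsilon/4$. Their expected number is at least $nL(1-2\alpha-o(1))$.

The marginals of $\pi$ are $\mu$ and $\nu_\sigma$. Given its position, each vertex of the subgraph therefore has a binomial degree of mean at most $L$. Deleting at most $2n\sqrt L$ edges in expectation makes all degrees at most $L$. By König's edge-colouring theorem, a fraction $1/L$ of the remaining edges forms a matching. Its expected size is at least $n(1-4\alpha-o(1))$.

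The expected number of vertices of $\mathcal G_n$-degree above $D$ is at most $2n\Delta/D\le2\alpha n$. Thus $\mathbb E(1-\rho_n)\le6\alpha+o(1)$. For large $n$, with probability at least $0.93$,
$$\rho_n\ge1-100\alpha\ge1-\varepsilon^2/64.$$

**Exploring the graph with the oracle.** The algorithm of [23] separates the two cases with $D^{C_\varepsilon}$ queries to $\mathcal H_n$. Each query requires inspecting at most $D+1$ vertices of $\mathcal G_n$. An inspection either lists the neighbours or reports that the degree exceeds $D$.

As $n\to\infty$, a bounded number of inspections from random roots converges in total variation to the exploration of the following forest:

- roots are drawn from $\mu$ or from $\nu_\sigma$;
- a left vertex $x$ has Poisson$(\Delta)$ children, drawn from $N(x,\sigma^2I)$;
- a right vertex $z$ has Poisson$\big(\Delta\,m_\mu(z,\sigma)/m_\nu(z,\sigma)\big)$ children, drawn from $\mu^{z,\sigma}$.

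Indeed, at each inspection the new neighbours form a binomial process whose intensity converges in $L^1$ to the stated one. The probability of any further edge between discovered vertices tends to $0$.

The oracle generates this forest exactly, except that the last Poisson mean is multiplied by $e^{\xi'}$, where $\mathbb E|\xi'|\le2/q$. A Poisson count truncated at $D+1$ is a function of $D+1$ exponential waiting times. Its law therefore changes by at most $(D+1)|\xi'|$. A budget $q=D^{C_\varepsilon}$, with a larger $C_\varepsilon$, covers all the calls and makes the accumulated error at most $0.01$. ∎

## Appendix C. Proof of Theorem 2

Let $X_t=tY+b_t$, with natural filtration $\mathcal F_t$. Given $\mathcal F_t$, the law of $Y$ is the posterior used in (1). In the filtration enlarged by $Y$, the drift of $X$ is
$$u_t=\frac{Y-X_t}{1-t}=Y-\frac{b_t}{1-t}.$$
This is a martingale on $[0,1)$, and $\mathbb E|u_t|^2=\mathbb E|Y|^2+td/(1-t)$.

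Hence $v_t=\mathbb E[u_t\mid\mathcal F_t]$ is a martingale, and $X_t-\int_0^tv_s\,ds$ is a Brownian motion. The integral converges in $L^2$ at $t=1$. It follows that
$$G=Y-\int_0^1v_t\,dt$$
has law $\gamma$.

Let $H(t)$ be the relative entropy of the law of $X_t/\sqrt t$ with respect to $\gamma$. For $t<1$, the density of $X$ on $[0,t]$ with respect to Wiener measure depends only on $X_t$. Föllmer's formula [8, 16] thus reads $H(t)=\frac12\int_0^t\mathbb E|v_s|^2ds$. By the martingale property,
$$\mathbb E|G-Y|^2=2\int_0^1\!\!\int_0^t\mathbb E|v_s|^2\,ds\,dt=4\int_0^1H(t)\,dt.\tag2$$

For $t=e^{-2s}$, the law $\nu^{(s)}$ of $X_t/\sqrt t$ is the Ornstein–Uhlenbeck evolution of $\nu$ at time $s$. The evolution variational inequality for this flow [1, Chapter 11] gives
$$\frac12\frac d{ds}W_2^2(\nu^{(s)},\gamma)\le-H(e^{-2s})\qquad\text{for a.e. }s>0.$$
Integrating,
$$\int_0^1H(t)\,dt\le2\int_0^\infty H(e^{-2s})\,ds\le W_2^2(\nu,\gamma).$$
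Together with (2), this proves the factor $2$.

Given the path $X$, the vectors $V_i=2(Y_i'-X_{t_i})/U_i$ are independent, with mean
$$\int_0^12r\,v_{1-r^2}\,dr=\int_0^1v_t\,dt.$$
Given $t_i$, the pair $(Y_i',X_{t_i})$ has the same law as $(Y,X_{t_i})$. Therefore
$$\mathbb E|V_i|^2=4\int_0^1r^2\,\mathbb E|u_{1-r^2}|^2dr=\frac{4\,\mathbb E|Y|^2+8d}3.$$
Finally, $\mathbb E|\hat G-G|^2\le\mathbb E|V_1|^2/m$. ∎

## Appendix D. Proof of Theorem 3

Take $d=2n$. For odd $d$, append a zero coordinate to the target. This adds $1$ to $W_2^2$ and gives the oracle no new information. We use the fact that a ball of radius $R\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,R)^n$.

**The instances.** Let $b$ be a large absolute integer, and put $a=b^8$. Let $P$ be uniform on the box $\mathcal B=[-a,a]^n\times[-1,1]^n$, and let $P'$ be uniform on $2\mathcal B$. Write points as $y=(y_1,y_2)$.

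A group consists of $M=b^{7n}$ points of law $P$, with a common second block and independent first blocks. Put $J=16^n$, and let $\nu$ be the normalization of
$$\lambda=\frac{P+P'}{2n}+\frac{1-1/n}{JM}\sum_{y\in\Pi}\delta_y.$$
The total mass has mean $1$ and variance at most $1/J$.

**The oracle cannot separate them.** Let $\kappa$ be a one-dimensional Gaussian kernel of bandwidth $\sigma$. Let $|t|\le h$ and $\rho=\min(\sigma,h)$. For $|s|\le\rho$ we have $\kappa(t+s)+\kappa(t-s)\ge2e^{-1/2}\kappa(t)$. Hence
$$\frac1{4h}\int_{-2h}^{2h}\kappa\ \ge\ \frac{\rho}{4h}\,\kappa(t).\tag3$$

Fix a call with kernel $k=k_{z,\sigma}$, and put $\ell=k/\int k\,dP'$. Then $p_s\le\min\{1,2nQ\ell/(JM)\}$. We claim that for every $e\in\mathcal B$,
$$M\,\mathbb E[p_s(e_2)\mid e_1=e]\le3nQ\,2^{-n}.\tag4$$

Suppose that $\sigma\ge1$. The function $\ell$ is a product over the two blocks. Its first factor has mean at most $2^n$ under $P$. Its second factor is at most $4^n$ by (3). So the left side of (4) is at most $2nQ\,8^n/J=2nQ\,2^{-n}$.

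Suppose that $\sigma<1$, and let $\bar z$ be the point of $\mathcal B$ nearest to $z$. For $y\in\mathcal B$ we have $|y-z|^2\ge|y-\bar z|^2+|\bar z-z|^2$. Applying (3) at $\bar z$ gives
$$\ell(y)\le(16a/\sigma^2)^n\,e^{-|y-\bar z|^2/2\sigma^2}.$$
Let $r=\log(16a)$. Since $te^{-rt}\le e^{-r}$ for $t\ge1$, we get $\ell(y)\le1$ whenever $|y_1-\bar z_1|^2\ge2rn$. The first block of $e_2$ violates this condition with probability at most $(3\sqrt r/a)^n$. The left side of (4) is thus at most $(3\sqrt r/b)^n+2nQ/J$. This proves (4) for large $b$.

Since $B_s\ge\int k\,dP/(2n)$, we also have $\mathbb E_0|A_s|\le2nQ$. Hence $\mathcal E\le6n^2q^2Q^22^{-n}$, which tends to $0$ for $q\le2^{d/25}$. By Lemma 5, the two output laws differ by at most $0.01+o(1)$.

**The transport costs differ.** The statements below hold with probability tending to $1$. Let $\nu^\circ$ be the uniform law on the atoms. It is within total variation $O(1/n)$ of $\nu$, so $W_2(\nu,\nu^\circ)=O(1)$.

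Let $\Phi$ be the standard normal distribution function and put $t(x)=2\Phi(x)-1$, applied coordinatewise. The map $T_0(x)=(a\,t(x_1),t(x_2))$ pushes $\gamma$ to $P$. Put
$$C_0=\mathbb E[G\cdot T_0(G)],\qquad w=\mathbb E|G-T_0(G)|^2=O(n).$$
Let $C^\circ$ be the maximum of $\mathbb E[G\cdot Y]$ over couplings of $\gamma$ and $\nu^\circ$.

Under either process, a fixed function bounded by $O(n)$ has the same integral under $\nu^\circ$ and $P$, up to $o(n)$, by Chebyshev's inequality. Applying this to $|y|^2$ gives
$$W_2^2(\gamma,\nu^\circ)=w+2(C_0-C^\circ)+o(n).\tag5$$

*Under $\Pi_1$.* Let $\varphi(x)=\mathbb E|x-\xi|$ with $\xi\sim N(0,1)$. Then $\varphi'=t$ and $0<\varphi''\le1$. Its conjugate $\psi$ is bounded on $[-1,1]$, and
$$xv\le\varphi(x)+\psi(v)-\tfrac12(v-t(x))^2,$$
with equality at $v=t(x)$. Apply this to the coordinates of $Y_1/a$ with weight $a$, and to those of $Y_2$ with weight $1$. Replacing the $\nu^\circ$-integral of the $\psi$ terms by their $P$-integral, we find that every coupling satisfies
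$$\mathbb E[G\cdot Y]\le C_0-\tfrac12\mathbb E|Y_2-t(G_2)|^2+o(n).$$
The block $Y_2$ takes at most $2J$ values, while $t(G_2)$ is uniform on $[-1,1]^n$. The probability that $t(G_2)$ lies within $\sqrt n/40$ of one of these values is at most $2(16\sqrt{2\pi e}/80)^n=o(1)$. By (5),
$$W_2^2(\gamma,\nu^\circ)\ge w+n/1700.\tag6$$

*Under $\Pi_0$.* Divide each coordinate range of the first block into $b^6$ equal intervals, and each range of the second block into $b$. This gives $M$ cells, each containing a Poisson$(16^n)$ number of independent uniform atoms. Chernoff and Hoeffding bounds, with a union bound, show two things. Every cell has $\nu^\circ$-mass at least $(1-2^{-n})/M$, and the mean of its atoms is within distance $1$ of its centre.

With probability $1-2^{-n}$, send $G$ to a uniformly chosen atom in the cell of $T_0(G)$. Couple the remaining mass independently. Writing $\bar T_0(G)$ for the centre of that cell, we obtain
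$$C^\circ\ge\mathbb E[G\cdot\bar T_0(G)]-o(n).$$

Consider one coordinate, with range $[-h,h]$ divided into $L$ intervals. Let $\xi$ be the corresponding coordinate of $G$, and let $\bar\xi$ be its conditional mean given the interval. This coordinate of $T_0-\bar T_0$ has conditional mean zero and modulus at most $h/L$. Its contribution to $\mathbb E[G\cdot(T_0-\bar T_0)]$ is therefore at most $(h/L)\,\mathbb E|\xi-\bar\xi|$.

Clip $\xi$ at $\pm\sqrt L$. The oscillations of the clipped variable over the $L$ equally likely intervals sum to at most $2\sqrt L$. Clipping changes $\xi$ by at most $1/(4\sqrt L)$ in $L^1$. Hence $\mathbb E|\xi-\bar\xi|\le3/\sqrt L$, and
$$C_0-C^\circ\le3n\,(ab^{-9}+b^{-3/2})+o(n)\le6n/b+o(n).$$
By (5),
$$W_2^2(\gamma,\nu^\circ)\le w+13n/b.\tag7$$

For large $b$, the bounds (6) and (7) differ by a constant multiple of $n$. Since $w=O(n)$ and $W_2(\nu,\nu^\circ)=O(1)$, the values of $W_2(\gamma,\nu)$ in the two cases lie on opposite sides of a deterministic interval of length $3c\sqrt d$. An estimator as in the theorem would then have output laws at distance at least $1/3-o(1)$. This contradicts the bound $0.01+o(1)$ above. ∎
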